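\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\df}{\mathrm{df}}
\newcommand{\pE}{\widetilde{E}}
\newcommand{\hS}{\widehat{\Sigma}}
\newcommand{\hl}{\widehat{\lambda}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}

\title{How Much Regularization Does a Resistant Scatter Matrix Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Regularized scatter estimators resist outliers at the price of shrinkage toward the identity. We ask how small the
shrinkage can be. Take $n$ observations from a centered elliptical distribution in any dimension, whose scatter matrix
$\Sigma$ has eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, and add arbitrary points forming a fraction $\epsilon<1/2$
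of the data. We construct a polynomial time estimator which, up to scale and with probability tending to one, lies
between $\Sigma$ and a constant multiple of $\Sigma+\gamma I$, where
$\gamma=\lambda_{r+1}+n^{-1}\sum_{j>r}\lambda_j$. Apart from logarithmic factors, $r=\min(n,\sqrt n/\epsilon)$ for
$\epsilon<1/3$, and $r=n^{1/4}$ or $n^{1/6}$ for larger $\epsilon$. The constant and the exponent of the running time
depend only on $\epsilon$, and are absolute for $\epsilon\le1/4$. Conversely, for $\epsilon\ne1/3,7/15$ and over the
rank one perturbations of any given $\Sigma$, this level cannot be improved by more than a constant factor and an
arbitrarily small power of $n$ in $r$. Depending on the spectrum, the converse holds either for all estimators or for
statistical query procedures that make a number of queries polynomial in $n$. The regularized Tyler estimator, however
it is tuned, can require a level that is larger by a factor of order $\epsilon n$.
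\end{abstract}

\section{Introduction}
One bad observation can ruin the sample covariance matrix, and each of the classical remedies runs into trouble when
the dimension $q$ is large. The M-estimators \cite{Maronna} are easy to compute, but tolerate at most a fraction $1/q$
of outliers. The minimum covariance determinant and the S-estimators \cite{Rousseeuw,Davies} tolerate nearly one half
in large samples, but no polynomial time algorithm is known for them. When the sample size $n$ does not exceed $q$ and
the data are in general position, affine equivariance leaves only multiples of the sample covariance matrix
\cite{Tyler10}.

Proposals for high dimensions therefore shrink toward the identity. Examples are the spatial sign covariance matrix
\cite{Locantore}, the minimum regularized covariance determinant \cite{Boudt}, and the regularized M-estimators
\cite{OT}. The last class contains the regularized Tyler estimator, which for data $z_1,\ldots,z_N$ solves
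\begin{equation}\label{eq:tyler}
\hS=\frac{\beta}{N}\sum_{i=1}^N\frac{z_iz_i^\top}{z_i^\top\hS^{-1}z_i}+\nu I_q .
\end{equation}
Tyler, Yi and Nordhausen \cite{TYN} showed that its breakdown point is one for $\beta<1$, and asymptotically at least
$1/\beta$ for $1\le\beta<q$. They also found that regularized M-estimators tuned for a high breakdown point can be
severely biased at every sample size. They proposed a median based tuning rule for \eqref{eq:tyler}, and left the
general trade-off between bias and breakdown open.

The breakdown point alone cannot express this trade-off, since the constant $I_q$ never breaks down. We call $\hS$ a
\emph{$(K,\gamma)$-approximation} of $\Sigma$ if
\begin{equation}\label{eq:sandwich}
\Sigma\ \le\ c\,\hS\ \le\ K(\Sigma+\gamma I_q)\qquad\text{for some } c>0,
\end{equation}
in the usual ordering of symmetric matrices. Such an estimate gives the relative variances of all linear combinations
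to within a bounded factor, except that variances below $\gamma$ may be overstated. We call $\gamma$ its \emph{level of
regularization}. Our question is how small $\gamma$ can be, for bounded $K$, when a fraction $\epsilon$ of the data is
arbitrary and the estimate has to be computed.

We study this question at centered elliptical distributions, with no restriction on $q$ or $\Sigma$. Let
$\lambda_1\ge\cdots\ge\lambda_q$ be the eigenvalues of $\Sigma$, with $\lambda_j=0$ for $j>q$, and put
\begin{equation}\label{eq:level}
\gamma_r=\gamma_r(\Sigma)=\lambda_{r+1}+\frac1n\sum_{j>r}\lambda_j,\qquad
r^*(n,\epsilon)=\min\bigl\{n,\ (n/\epsilon^2)^{1/k}\bigr\}.
\end{equation}
Here $k=k(\epsilon)$ is $2$ for $\epsilon<1/3$, $4$ for $1/3\le\epsilon<7/15$, and $6$ for $7/15\le\epsilon<1/2$.
There are three main results.
\begin{itemize}
\item[i)] A polynomial time estimator attains the level $\gamma_r$ with $r=\lfloor r^*/\log^4n\rfloor$, with
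probability tending to one and without knowledge of the spectrum. This holds for each fixed $\epsilon<1/2$, and
uniformly over $\epsilon\le1/4$.
\item[ii)] Let $\epsilon<1/3$, or let $\epsilon$ be fixed and different from $1/3$ and $7/15$. Over the rank one
perturbations of any matrix, a small multiple of $\gamma_R$ with $R=\lceil n^{\zeta}r^*\rceil$, $\zeta>0$, is
unattainable whenever it is positive. The obstruction is either statistical, or computational in the statistical query
model. We do not prove it for all polynomial time algorithms.
\item[iii)] Unless $I_q$ is already an adequate estimate, \eqref{eq:tyler} needs a level of order at least
$\epsilon\sum_{j\ge16K/\epsilon}\lambda_j$, whatever the values of $\beta$ and $\nu$.
\end{itemize}
Thus the regularized Tyler estimator pays for resistance with a \emph{sum} of trailing eigenvalues, while the necessary
addition to the level for clean data is a \emph{single} eigenvalue, much further down the spectrum. In a factor model
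with $q=n$, the two levels are of order $\epsilon n$ and $1$.

Earlier guarantees cover other parts of the problem. The statistically optimal estimators of \cite{CGR,MZ} have no
known polynomial time algorithm, and their error is measured on the scale of $\lambda_1$. The method of \cite{XCM}
allows $q$ of order $n$, and bounds the variance explained by estimated principal components. The polynomial time
estimators with relative error in every direction that we know of require $n>q$. For small fixed $\epsilon$ they use
about $q^2$ observations, see \cite{DKKLMS} for normal and \cite{Novikov} for elliptical data, and for large $\epsilon$
they use a larger power of $q$ \cite{IK}. Closest to our work is that of Diakonikolas, Hopkins, Pensia and Tiegel
\cite{DHPT}. For normal data without regularization they locate the threshold $n\approx\epsilon^2q^2$, by an algorithm
and by lower bounds, to within an arbitrarily small power of $q$. Our results show that for $\epsilon<1/3$, in any
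dimension, the number of eigenvalues above the level of regularization takes the place of $q$ in this threshold. Our
algorithm loses only logarithmic factors, although it aims only at accuracy within a constant factor.

Several of our tools are borrowed. Iterative down-weighting is the filter of \cite{DKKLMS}, and moment relaxations were
brought to robust estimation in \cite{HL,KSS}. Polynomial bounds for small ball probabilities, the minimum norm choice
of a relaxed solution, and conditioning on observations come from \cite{KKK,RY}. Bounding sparse singular values through
traces of powers is the idea of \cite{DHPT}. The hidden direction construction in the lower bound is that of
\cite{DKS}, used for small $\epsilon$ in \cite{DHPT}. Splitting a spectrum into a head and a tail is familiar from work
on regression such as \cite{BLLT}.

Section \ref{Sec:Prelim} fixes the model and recalls moment relaxations. The estimator is defined in Section
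\ref{Sec:Est}, and its guarantees are stated in Section \ref{Sec:BP}. Section \ref{Sec:Lower} contains the lower bounds
and two examples, and Section \ref{Sec:Conc} lists what remains open. The proofs are collected in the appendix.

\section{Preliminary concepts}\label{Sec:Prelim}
\subsection{Contaminated elliptical samples}
The clean sample $X$ consists of
\begin{equation}\label{eq:model}
x_i=\rho_i\,\xi_i,\qquad i=1,\ldots,n,
\end{equation}
where the $\xi_i$ are independent $N_q(0,\Sigma)$ vectors and $\Sigma>0$. The $\rho_i$ are arbitrary nonzero scalars,
which may depend on the $\xi_i$. Every elliptical distribution centered at the origin and without an atom there has
this form, and no moments are assumed. Only the shape of $\Sigma$ is identified, which is the reason for the factor $c$
in \eqref{eq:sandwich}.

As in \cite{DH,TYN}, we observe $Z=X\cup Y=\{z_1,\ldots,z_N\}$ in an arbitrary order. Here $Y$ consists of $m$ points
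chosen with full knowledge of $X$, and $N=n+m$. We call $Z$ \emph{$\epsilon$-contaminated} if $m/N\le\epsilon$. If
\eqref{eq:sandwich} holds for all such $Z$, then the condition number of $\hS(Z)$ is bounded over $Y$, and so the finite
sample breakdown point of its shape at $X$ exceeds $\epsilon$.

The phrase \emph{with high probability} means with probability tending to one as $n\to\infty$, uniformly in $q$,
$\Sigma$, $r$, $m$ and the $\rho_i$. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the
Frobenius norm, and $\lambda_j(V)$ for the $j$th largest eigenvalue of $V$, taken as zero for $j>q$.

\subsection{Levels of regularization}
The effective degrees of freedom at level $\gamma>0$ are $\df(\gamma)=\sum_j\lambda_j/(\lambda_j+\gamma)$. An eigenvalue
$\lambda_j\ge\gamma$ contributes at least $1/2$ to this sum, and a smaller one at least $\lambda_j/(2\gamma)$. Hence
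\begin{equation}\label{eq:df}
\df(\gamma)<d\quad\Longrightarrow\quad \lambda_j<\gamma\ \text{ for } j\ge2d,\quad\text{and}\quad
\sum_{j\ge2d}\lambda_j<2d\gamma .
\end{equation}
Also, if one matrix is a $(K,\gamma)$-approximation of both $\Sigma$ and $\Sigma'$, then comparing the two values of $c$
gives
\begin{equation}\label{eq:pair}
\Sigma\le K(\Sigma'+\gamma I_q)\qquad\text{or}\qquad\Sigma'\le K(\Sigma+\gamma I_q).
\end{equation}

\subsection{Moment relaxations}\label{Sec:SOS}
Consider a system of polynomial equations $e=0$ and a bounded number of polynomial inequalities $g\ge0$. Write
$P\preceq Q$ if $Q-P$ is a sum of terms of two kinds: a polynomial multiple of some $e$, or a square times a possibly
empty product of the $g$'s. The polynomials $P\succeq0$ are closed under sums and products.

A \emph{pseudo-expectation} of even degree $D$ is a linear functional $\pE$ on the polynomials of degree at most $D$,
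with $\pE1=1$, which is nonnegative on each such term of degree at most $D$. It respects every relation $P\preceq Q$
derived within degree $D$, and it satisfies the Cauchy--Schwarz inequality. The expectation under any distribution on
the solutions of the system is an example. For fixed $D$, the pseudo-expectations form the feasible set of a
semidefinite program of polynomial size \cite{Lasserre}.

\section{A reweighted regularized estimator of scatter}\label{Sec:Est}
The inputs are $Z$, the bound $\epsilon$, and an integer $r\ge1$. If $r>q$ we replace it by $q$, which leaves
$\gamma_r=0$. The estimator also uses small positive constants $\delta,\theta,\eta,\kappa_0$ and integers $t,D$. These
depend at most on $\epsilon$, and are chosen in the appendix.

\subsection{Removing the radial variables}\label{Sec:Rescale}
Each observation is first divided by a scalar, and is replaced by $0$ if that scalar vanishes. We continue to write
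$z_i$ for the result. There are two versions of this step, each with its own integer $h$.

In \emph{version A}, each observation is divided by its first coordinate, and $h=\lceil(1-\epsilon-\delta)N\rceil$.

\emph{Version B} is meant for very small $\epsilon$. Let $p=\lceil2\log N\rceil$, suppose $q\ge p$, and let $\bar z_i$
consist of the first $p$ coordinates of $z_i$. Draw at random $p$ disjoint blocks of $p-1$ observations, and let
$n_l\in\R^p$ be a nonzero vector orthogonal to the $\bar z_i$ of block $l$. Divide $z_i$ by
$\prod_{l=1}^p|n_l^\top\bar z_i|^{1/p}$, and put $h=N-\lfloor\epsilon N\rfloor-p^2$.

\subsection{Reweighting}\label{Sec:Alg}
Start with the weights $w_i=1$, and repeat the following steps.
\begin{enumerate}
\item Put $V=N^{-1}\sum_iw_iz_iz_i^\top$ and $\hl=\lambda_{r+1}(V)$. Stop if $V+\hl I_q$ is singular.
\item For the \emph{radius} $\kappa=\kappa_0$, and then for $\kappa=1$, consider the system in $a\in\R^N$ and $v\in\R^q$
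\begin{equation}\label{eq:system}
a_i^2=a_i,\qquad \sum_ia_i\ge h,\qquad v^\top Vv=1,\qquad \hl\|v\|^2\le\kappa,\qquad
\frac1N\sum_iw_ia_i(v^\top z_i)^2\le\eta .
\end{equation}
If it has pseudo-expectations of degree $D$, choose one that minimizes $\sum_i(\pE a_i)^2$. With
$a_J=\prod_{i\in J}a_i$, the \emph{candidates} at this radius are the matrices
\[ M=\pE[a_Jvv^\top]\big/\pE[a_J],\qquad 0\le|J|\le t,\quad \pE[a_J]\ge1/N . \]
\item Accept the first candidate that passes the \emph{median test}: at least $N/2$ of the scores
$\tau_i=z_i^\top Mz_i$ are at most $\theta$. Stop if no candidate passes.
\item Replace $w_i$ by $w_i(1-\tau_i/\tau_{\max})$, where $\tau_{\max}=\max\{\tau_i:w_i>0\}$. If this would make
$\sum_iw_i<N/2$, keep the old weights and stop.
\end{enumerate}
The estimate is $\hS=V+\hl I_q$, computed from the final weights. Like \eqref{eq:tyler}, it is a weighted covariance
matrix plus a multiple of the identity.

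The system \eqref{eq:system} asks for a direction whose variance is supplied almost entirely by a minority of the data.
When $q>n$ such directions always exist, even in clean data. The bound on $\|v\|$ serves to exclude them. It makes the
principal components beyond the $r$th negligible, so that the relaxation behaves as it would in dimension $r$, although
the leading $r$ components are unknown.

\subsection{Computations}
Every candidate satisfies
\begin{equation}\label{eq:cand}
M\ge0,\qquad \frac1N\sum_iw_i\tau_i=\tr(MV)=1,\qquad \hl\,\tr M\le\kappa .
\end{equation}
So $\tau_{\max}>0$, each round sets a weight to zero, and there are at most $N$ rounds. A round consists of an
eigenvalue problem and two semidefinite programs of size $(N+q)^{O(D)}$.

We count arithmetic operations on real numbers and, as is customary, write the proofs for exact solutions of these
programs. Inverse polynomial accuracy suffices. In terms of $(V+\hl I_q)^{1/2}v$ the variables are bounded, the sums of
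squares in the proofs have polynomially bounded coefficients, and the constants can be chosen to leave a fixed slack in
each final inequality.

\section{Breakdown point results}\label{Sec:BP}
The first theorem treats a fixed fraction of contamination. Recall $k(\epsilon)$ and $\gamma_r$ from \eqref{eq:level}.

\begin{theorem}\label{Thrm:fixed}
Fix $0<\epsilon<1/2$ and use version A. There is a choice of the constants, and there are $K$ and $c_*>0$, all depending
only on $\epsilon$, such that the following hold under model \eqref{eq:model}.
\begin{itemize}
\item[i)] If $r\le n^{1/k(\epsilon)}/\log n$, then with high probability $\hS(Z)$ is a $(K,\gamma_r)$-approximation of
$\Sigma$ simultaneously for all $\epsilon$-contaminated samples $Z$.
\item[ii)] Suppose the candidates are instead all the matrices $vv^\top$ given by solutions of \eqref{eq:system}, with no
claim on the running time. Then the same conclusion holds for $r\le c_*n$.
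\end{itemize}
\end{theorem}

When $\epsilon$ is small, polynomial time suffices for a larger $r$.

\begin{theorem}\label{Thrm:small}
Use version B. There is an absolute choice of the constants, and an absolute $K$, with the following property. Suppose
that model \eqref{eq:model} holds, $q\ge\lceil2\log N\rceil$,
\[ 0<\epsilon\le\frac1{\log^3n}\qquad\text{and}\qquad r\le\frac{\min(n,\sqrt n/\epsilon)}{\log^3n}. \]
Let $Z$ be $\epsilon$-contaminated by a given number of points, which may depend on $X$ but not on the random blocks.
Then with high probability $\hS(Z)$ is a $(K,\gamma_r)$-approximation of $\Sigma$.
\end{theorem}

\begin{remark}
Together the theorems give $r=\lfloor r^*/\log^4n\rfloor$ with absolute constants for all $\epsilon\le1/4$. If
$\epsilon>1/\log^3n$, apply Theorem \ref{Thrm:fixed} with $\epsilon=1/4$. If $q<\lceil2\log N\rceil$, do the same with
$r=q$. Otherwise apply Theorem \ref{Thrm:small}.
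\end{remark}

\begin{remark}
Suppose that $q=O(n)$ and that $\lambda_{r+1}/\lambda_q$ is bounded, as in a factor model with at most $r$ factors and
well-conditioned noise. Then $\gamma_r=O(\lambda_q)$, and the condition number of $\Sigma^{-1/2}\hS\Sigma^{-1/2}$ is
bounded, however strong or unequal the factors are.
\end{remark}

\begin{remark}
Let $P_d$ and $\widehat P_d$ project onto the $d$ leading eigenvectors of $\Sigma$ and $\hS$, where $d\le r$ and $d<q$.
For a unit vector $v$ with $\widehat P_dv=0$, \eqref{eq:sandwich} gives
$\lambda_d\|P_dv\|^2\le\lambda_{d+1}(c\hS)\le K(\lambda_{d+1}+\gamma_r)$. Under either theorem, therefore,
\[ \|\widehat P_d-P_d\|^2\le2K\gamma_d/\lambda_d . \]
If $\lambda_{d+1}=\cdots=\lambda_q=1$ and $q\ge n$, the bound is $O\{q/(n\lambda_d)\}$. Where it is informative, this is
the optimal order for clean normal data \cite{CMW}. In this setting any fixed contamination below one half costs only a
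constant factor in principal components analysis.
\end{remark}

\section{Bias versus breakdown: lower bounds}\label{Sec:Lower}
We begin with the regularized Tyler estimator. The next theorem holds for all tuning parameters at once, and so applies
to any data driven choice of them, including cross validation.

\begin{theorem}\label{Thrm:tyler}
Under model \eqref{eq:model}, let $Y$ consist of $m$ copies of an eigenvector of $\Sigma$ belonging to $\lambda_q$, and
let $\epsilon=m/N\in(0,1/2)$. Suppose $K\ge1$ and $\gamma>0$ satisfy
\[ \df(\gamma)\ge8K/\epsilon\qquad\text{and}\qquad\lambda_1>2K(\lambda_q+\gamma). \]
Then with probability $1-O(1/n)$ no solution of \eqref{eq:tyler}, for any $\beta\ge0$ and $\nu\ge0$, is a
$(K,\gamma)$-approximation of $\Sigma$.
\end{theorem}

If the second condition fails, then $I_q$ is itself a $(2K,\gamma)$-approximation. Outside this case, \eqref{eq:df} shows
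that the estimator needs $\gamma>\frac{\epsilon}{16K}\sum_{j\ge16K/\epsilon}\lambda_j$.

Theorem \ref{Thrm:fixed}(ii) shows that any barrier at $r^*\ll n$ must be computational. We establish one in the model
of \cite{Feldman}. A \emph{statistical query procedure} for sample size $n$ learns about a distribution $P$ by choosing
functions $\varphi:\R^q\to[0,1]$, adaptively and possibly at random. For each of them it receives $\pi=E_P\varphi$ with
an error of at most $\max\{1/n,\sqrt{\pi(1-\pi)/n}\}$, and it has to work for all answers of this accuracy. No limit is
placed on its other computations.

A lower bound at a single matrix is impossible, since an estimator can guess that matrix. We therefore fix an arbitrary
$\Sigma_o>0$, known to the procedure, and let $\mathcal F(\Sigma_o)$ be the set of all $\Sigma>0$ for which
$\Sigma-\Sigma_o$ has rank one.

\begin{theorem}\label{Thrm:lower}
Fix $K\ge1$ and $0<\zeta<1$. Let $0<\epsilon<1/3$, possibly depending on $n$, or let $\epsilon\ne7/15$ be fixed in
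$(1/3,1/2)$. Put $R=\lceil n^\zeta r^*(n,\epsilon)\rceil$, let $\Sigma_o>0$ be of any order, and suppose
\[ 0<\gamma\le\gamma_R(\Sigma_o)/(24K^2). \]
Then at least one of the following holds, where $o(1)$ refers to $n\to\infty$ and is uniform in $\Sigma_o$, $\gamma$ and
the method used.
\begin{itemize}
\item[i)] For every estimator there is a $\Sigma\in\mathcal F(\Sigma_o)$ such that, from $n$ uncontaminated
$N_q(0,\Sigma)$ observations, it gives a $(K,\gamma)$-approximation of $\Sigma$ with probability $o(1)$.
\item[ii)] For every statistical query procedure with at most $\exp(n^{\zeta/3})$ queries, there are a
$\Sigma\in\mathcal F(\Sigma_o)$, a mixture $Q$ of at most six normal distributions, and valid answers for
$P=(1-\epsilon)N_q(0,\Sigma)+\epsilon Q$, such that it gives a $(K,\gamma)$-approximation of $\Sigma$ with probability
$o(1)$.
\end{itemize}
\end{theorem}

By interlacing, $\gamma_{R+1}(\Sigma)\le\gamma_R(\Sigma_o)$ on $\mathcal F(\Sigma_o)$. So the theorem also excludes a small
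multiple of the level $\gamma_{R+1}$ of the true matrix. In this sense the form of $\gamma_r$ and the order of $r^*$ are
sharp at every spectrum, and not only at a least favorable one.

Table \ref{table:levels} compares the levels in two examples. In the second, the level of the regularized Tyler
estimator does not decrease with the sample size when $\epsilon$ is fixed.

\begin{table}[h]
\centering
\caption{Orders of the level of regularization for $n^{-1/2}\le\epsilon\le1/4$, ignoring logarithmic factors. In Model 1,
$q=n$, between one and $n^{1/3}$ eigenvalues exceed $n$, and the rest equal one. In Model 2, $q=n^2$ and
$\lambda_j=j^{-a}$ with $a>1$.\label{table:levels}}
\vspace*{6pt}
\begin{tabular}{|l|c|c|}
\hline
 & Model 1 & Model 2\\
\hline
Regularized Tyler estimator, any tuning (lower bound) & $\epsilon n$ & $\epsilon^a$\\
Estimator of Section \ref{Sec:Est}, polynomial time & $1$ & $(\epsilon/\sqrt n)^a$\\
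Exact solution of \eqref{eq:system} & $1$ & $n^{-a}$\\
\hline
\end{tabular}
\end{table}

\section{Concluding remarks and open problems}\label{Sec:Conc}
The shrinkage of a resistant scatter estimator has three sources. Sampling error alone limits the effective degrees of
freedom to order $n$, and with unlimited computation any fixed contamination below one half leaves this order unchanged.
Limited computation, in the sense of Theorem \ref{Thrm:lower}, adds the eigenvalue with index near $r^*$. The remaining
bias of \eqref{eq:tyler} comes from the form of its weights, and can be removed in polynomial time.

The estimator is not meant for practical use as it stands. We have not optimized the constants, and our bound on the
degree $D$ diverges as $\epsilon$ increases to $1/3$, $7/15$ or $1/2$. An algorithm with the same guarantee and about
the cost of an M-estimator would be valuable. We have also assumed a known center, and the step in Section
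\ref{Sec:Rescale} depends on the coordinates, although a preliminary random rotation restores orthogonal equivariance in
distribution. Finally, the optimal level at $\epsilon=1/3$ and $\epsilon=7/15$ is open, as is a lower bound based on a
standard complexity assumption. The latter matters because restricted models of computation can mislead, as \cite{JV}
shows for the related low-degree model.

\section*{Appendix: Proofs}
We label the clean observations $1,\ldots,n$, and note that $N\le2n$. Write
\[ \xi_i=Bf_i+e_i, \]
where the columns of $B$ are the $r$ leading eigenvectors of $\Sigma$, scaled to have lengths $\sqrt{\lambda_j}$. The $f_i$
are independent $N_r(0,I_r)$ vectors, and $e_i$ is the projection of $\xi_i$ on the remaining eigenvectors. For
$U\subset\{1,\ldots,n\}$ put $S_U=n^{-1}\sum_{i\in U}\xi_i\xi_i^\top$. The letter $C$ denotes constants that may change
from line to line, and $\psi_j$ is the $j$th orthonormal Hermite polynomial for $N(0,1)$.

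We use two inequalities from \cite[Chapters 4 and 5]{Tropp}. The matrix Chernoff inequality concerns independent matrices
$0\le W_i\le L_0I_d$ with $\|\sum_iEW_i\|\le L_1$. It states that, for $s>0$,
\begin{equation}\label{eq:chernoff}
P\Bigl\{\bigl\|\textstyle\sum_iW_i\bigr\|\ge(1+s)L_1\Bigr\}\le d\,\bigl\{e^s/(1+s)^{1+s}\bigr\}^{L_1/L_0}.
\end{equation}
For fixed $d_1\times d_2$ matrices $W_i$ and independent $N(0,1)$ variables $g_i$,
\begin{equation}\label{eq:khin}
E\bigl\|\textstyle\sum_ig_iW_i\bigr\|\le\sqrt{2\log(d_1+d_2)}\,
\bigl\{\,\|[W_1\ W_2\ \cdots]\|+\|[W_1^\top\ W_2^\top\ \cdots]\|\,\bigr\}.
\end{equation}

\subsection*{\small\emph{Lemmas common to Theorems \ref{Thrm:fixed} and \ref{Thrm:small}}}
Let $c_2=2/3$, $c_4=8/15$ and $c_6=16/35$. In version A, define $\delta>0$ by
\[ 1-\epsilon-7\delta=\max(c_k,1/2),\qquad k=k(\epsilon). \]
In version B take $\delta=1/20$. In both cases $h\ge(1/2+6\delta)N$ for large $n$.

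\begin{lemma}\label{lem:sample}
There are $b,c_0\in(0,1)$, depending only on $\delta$, with the following property. Let $r\le\delta bn/20$ and
$\mu=\inf\{s>0:\sum_j\min(1,\lambda_j/s)\le bn\}$. Then $b\mu/2\le\gamma_r\le2\lambda_{r+1}+\mu$, and with high
probability:
\begin{itemize}
\item[a)] $n^{-1}\sum_i\xi_i\xi_i^\top\le10(\Sigma+\mu I_q)$ and $n^{-1}\sum_ie_ie_i^\top\le5\gamma_rI_q$;
\item[b)] for every nonzero $M\ge0$ with $\tr(M\Sigma)\ge\mu\,\tr M$, at most $\delta n$ indices have
$\xi_i^\top M\xi_i\le c_0\tr(M\Sigma)$;
\item[c)] for every $U$ with $|U|\ge2\delta n$, $\ \Sigma\le S_U/(c_0\delta)+\mu I_q$ and
$\lambda_{r+1}(S_U)\ge\delta b\mu/2$.
\end{itemize}
\end{lemma}
\begin{proof}
If $\mu=0$, then $q\le bn$ and $\gamma_r\le2\lambda_{r+1}$. If $\mu>0$, then $\sum_j\min(1,\lambda_j/\mu)=bn$. This gives
$bn\le r+n\gamma_r/\mu$. Since $\lambda_j=\max(\lambda_j,\mu)\min(1,\lambda_j/\mu)$, it also gives
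$\sum_{j>r}\lambda_j\le(\lambda_{r+1}+\mu)bn$. The bounds on $\gamma_r$ follow.

\medskip\noindent\textbf{Part a:}
Let $\zeta_1,\ldots,\zeta_n$ be independent $N(0,\Gamma)$. By Chevet's inequality and Gaussian concentration,
$\|\sum_i\zeta_i\zeta_i^\top\|^{1/2}\le(\tr\,\Gamma)^{1/2}+2(n\|\Gamma\|)^{1/2}$ with probability at least $1-e^{-n/2}$.
In that event
\begin{equation}\label{eq:chevet}
\bigl\|n^{-1}\textstyle\sum_i\zeta_i\zeta_i^\top\bigr\|\le5\{\|\Gamma\|+\tr(\Gamma)/n\}.
\end{equation}
Apply this to the $e_i$, and to $\zeta_i=(\Sigma+\mu I_q)^{-1/2}\xi_i$, for which $\|\Gamma\|\le1$ and $\tr\,\Gamma\le bn$.

\medskip\noindent\textbf{Part b:}
We use the small ball method \cite{Mendelson}. Normalize $\tr(M\Sigma)=1$, so that $\tr\{M(\Sigma+\mu I_q)\}\le2$. The
variable $Q=\xi_1^\top M\xi_1$ has $Ee^{-sQ}\le(1+2s)^{-1/2}$, whence $P(Q\le x)\le\sqrt{ex}$. Choose $c_0$ with
$\sqrt{2ec_0}=\delta/3$. Let $\varphi$ equal one below $c_0$, equal zero above $2c_0$, and be linear in between. With
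$\zeta_i$ as in Part a and independent random signs $\varepsilon_i$, symmetrization and contraction give
\[ E\sup_M\Bigl\{\frac1n\sum_i\varphi(\xi_i^\top M\xi_i)-E\varphi(Q)\Bigr\}
\le\frac4{c_0}E\Bigl\|\frac1n\sum_i\varepsilon_i\zeta_i\zeta_i^\top\Bigr\|
\le\frac4{c_0}\Bigl\{2E\Bigl\|\frac1n\sum_i\zeta_i\zeta_i^\top-\Gamma\Bigr\|+\frac1{\sqrt n}\Bigr\}. \]
By \cite{KL}, the last expectation is at most
$C\{(\|\Gamma\|\,\tr\,\Gamma/n)^{1/2}+\tr\,\Gamma/n\}\le2C\sqrt b$, with $C$ absolute. Choose $b$ so that the right side
is below $\delta/3$ for large $n$. By the bounded differences inequality, the supremum is below $2\delta/3$ with high
probability.

\medskip\noindent\textbf{Part c:}
The first claim follows from b) with $M=vv^\top$. For the second we may assume $\mu>0$. Let $A$ have the eigenvectors of
$\Sigma$ and the eigenvalues $\min(1,\mu/\lambda_j)^{1/2}$. The vectors $A\xi_i/\sqrt\mu$ have a covariance matrix with
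norm at most one and trace $bn$. Each has squared length at least $bn/2$, except with probability $e^{-bn/16}$. Together
with \eqref{eq:chevet}, this shows that with high probability every $S'=AS_UA/\mu$ has norm at most $10$ and trace at
least $\delta bn$. Its rank is at most $n$, so $\delta bn\le10r+n\lambda_{r+1}(S')$. Finally,
$\lambda_{r+1}(S_U)\ge\mu\lambda_{r+1}(S')$ because $\|A\|\le1$.
\end{proof}

\begin{lemma}\label{lem:rescale}
There is a $T\ge1$, depending only on $\delta$, such that with high probability there is a set $G$ of clean indices, with
$|G|\ge\max\{h,(1-\delta)n\}$, on which the rescaled data satisfy
\[ z_i=\tilde\rho_i\xi_i,\qquad 1/T\le\tilde\rho_i^{\,2}\le T, \]
up to a factor common to all $i$. In version A this event depends only on $X$.
\end{lemma}
\begin{proof}
In version A, $1/\tilde\rho_i=\xi_{i1}/\sqrt{\Sigma_{11}}$ is standard normal, and the law of large numbers applies.

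In version B, all blocks are clean with probability at least $1-\epsilon p^2=1-o(1)$. Given this event, they are uniformly
distributed among the clean indices and independent of the $\xi_i$. Let $G$ consist of the other clean indices. Write the
first $p$ coordinates of $\xi_i$ as $Ag_i$, with $g_i\sim N_p(0,I_p)$. Up to sign, the vectors
$o_l=A^\top n_l/\|A^\top n_l\|$ are independent, uniform on the sphere, and independent of $g_i$ for $i\in G$. Apart from a
common factor, the divisor of $x_i$ is $|\rho_i|W_i$, where $W_i=\prod_l|o_l^\top g_i|^{1/p}$. With $o_{11}$ denoting a
coordinate of $o_1$,
\[ EW_i^{\pm p/2}=E\bigl(\|g_i\|/\sqrt p\bigr)^{\pm p/2}\,\bigl(E|\sqrt p\,o_{11}|^{\pm1/2}\bigr)^p\le C^p . \]
For a large absolute $T$, Markov's inequality gives $P(W_i^2\notin[1/T,T])\le2e^{-p}\le2/N^2$. A union bound finishes the
proof.
\end{proof}

The reweighting is scale equivariant, so we ignore the common factor. From now on the conclusions of both lemmas are
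assumed. In a given round, call the radius $\kappa$ \emph{safe} if $\kappa\gamma_r\le\eta\hl$. At a safe radius,
\eqref{eq:system} implies $\gamma_r\|v\|^2\preceq\eta$, and each candidate has $\gamma_r\tr M\le\eta$. The next lemma
reduces both theorems to the following property.
\begin{itemize}
\item[$(*)$] Suppose that $\sum_{i\in G}(1-w_i)\le\delta N/2$, that $\kappa$ is safe, and that some $v_o$ satisfies
\begin{equation}\label{eq:witness}
v_o^\top Vv_o=1,\qquad\hl\|v_o\|^2\le\kappa,\qquad\frac1N\sum_{i\in G}(v_o^\top z_i)^2\le\eta .
\end{equation}
Then some candidate at radius $\kappa$ passes the median test.
\end{itemize}

\begin{lemma}\label{lem:filter}
There are $C_1,C_2\ge1$ and $\theta,\eta_0\in(0,1)$, depending only on $\delta$, such that in every round
\begin{equation}\label{eq:basic}
\Sigma\le C_1(V+\hl I_q),\qquad\gamma_r\le C_1\hl,\qquad\frac1N\sum_{i\in G}z_iz_i^\top\le C_2(\Sigma+\gamma_rI_q).
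\end{equation}
If $\eta\le\eta_0$, $\kappa_0=\eta/C_1$ and $(*)$ holds, then $\hS$ is a $(K,\gamma_r)$-approximation of $\Sigma$, with $K$
depending only on $\delta$ and $\eta$.
\end{lemma}
\begin{proof}
\textbf{Part a:} We first prove \eqref{eq:basic}. Since $\sum_iw_i\ge N/2$ and $|G|\ge(1/2+6\delta)N$, the weight of $G$ is
at least $6\delta N$. So $U=\{i\in G:w_i\ge\delta\}$ has more than $2\delta n$ elements, and $V\ge\delta S_U/(2T)$. Lemma
\ref{lem:sample}c gives $\mu\le C\hl$ and $\Sigma\le C(V+\hl I_q)$. Hence $\lambda_{r+1}\le2C\hl$ and $\gamma_r\le5C\hl$.
The last bound in \eqref{eq:basic} follows from Lemma \ref{lem:sample}a and $\mu\le2\gamma_r/b$. In particular, the
algorithm does not stop in Step 1, and $\kappa_0$ is always safe.

\medskip\noindent\textbf{Part b:} Next, a candidate accepted at a safe radius removes little weight from $G$. By the median
test, more than $\delta n$ indices in $G$ have $\xi_i^\top M\xi_i\le T\theta$. Lemma \ref{lem:sample}b then gives
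\[ \tr(M\Sigma)\le\max(T\theta/c_0,\ \mu\,\tr M)\le T\theta/c_0+2\eta/b . \]
By \eqref{eq:basic}, $N^{-1}\sum_{i\in G}w_i\tau_i\le C_2(T\theta/c_0+3\eta/b)$. We choose $\theta$ and $\eta_0$ to make this
at most $\delta$. In view of \eqref{eq:cand}, at most a share $\delta$ of the weight removed in Step 4 comes from $G$.
As long as only safe radii are used, the total weight removed is therefore at most $(N-|G|)/(1-\delta)<N/2$. So the
algorithm does not stop in Step 4, and $G$ loses at most $\delta N/2$.

\medskip\noindent\textbf{Part c:} Put $C_3=2C_2/(\eta\kappa_0)$. We show that \eqref{eq:witness} has a solution at a safe
radius unless
\begin{equation}\label{eq:goal}
V\le C_3(\Sigma+\gamma_rI_q).
\end{equation}
Suppose first that $\hl>2C_2\gamma_r/\eta$, so that $\kappa=1$ is safe. Take $v_o$ in the span of the $r+1$ leading
eigenvectors of $V$, with $B^\top v_o=0$ and $v_o^\top Vv_o=1$. Then $\hl\|v_o\|^2\le1$ and
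$v_o^\top(\Sigma+\gamma_rI_q)v_o\le2\gamma_r/\hl\le\eta/C_2$.

Suppose next that $\hl\le2C_2\gamma_r/\eta$ and that \eqref{eq:goal} fails. Take $v_o$ with $v_o^\top Vv_o=1$ and
$v_o^\top(\Sigma+\gamma_rI_q)v_o<1/C_3\le\eta/C_2$. Then $\hl\|v_o\|^2\le2C_2/(\eta C_3)=\kappa_0$. In both cases
\eqref{eq:basic} gives the last condition in \eqref{eq:witness}.

\medskip\noindent\textbf{Part d:} Suppose only safe radii have been used so far and \eqref{eq:goal} fails. By Parts b and c
and $(*)$, a candidate passes at some safe radius. As $\kappa_0$ is safe and is tried first, the accepted candidate also
belongs to a safe radius, and by Part b the algorithm continues. There are at most $N$ rounds, so \eqref{eq:goal} is
reached. It then persists, whatever radii are used, because the weights only decrease. Now \eqref{eq:goal} gives
$\hl\le2C_3\gamma_r$, and hence $\Sigma\le C_1\hS\le3C_1C_3(\Sigma+\gamma_rI_q)$.
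\end{proof}

We record two consequences of the hypotheses of $(*)$. Let $G'=\{i\in G:w_i\ge1/2\}$, so that $|G\setminus G'|\le\delta N$.
Let $u=B^\top v$, so that $v^\top\xi_i=u^\top f_i+v^\top e_i$. By \eqref{eq:basic},
\begin{equation}\label{eq:S1}
\|u\|^2\preceq v^\top\Sigma v\preceq C_1(v^\top Vv+\hl\|v\|^2)\preceq2C_1 .
\end{equation}
Since $a_i^2=a_i$, we have $0\preceq a_i\preceq1$. The last constraint in \eqref{eq:system} and Lemma \ref{lem:sample}a give
\begin{equation}\label{eq:S2}
\frac1n\sum_{i\in G'}a_i(u^\top f_i)^2\preceq\frac2n\sum_{i\in G'}a_i(v^\top\xi_i)^2+\frac2n\sum_{i=1}^n(v^\top e_i)^2
\preceq8T\eta+10\gamma_r\|v\|^2\preceq18T\eta .
\end{equation}
Every derivation below has degree bounded in terms of $k$ and $t$, and $D$ is taken to be an even bound on these degrees.

\subsection*{\small\emph{Proof of Theorem \ref{Thrm:fixed}}}
It suffices to verify $(*)$. For ii), take $c_*=\delta b/20$ and $\eta\le\min(\eta_0,\delta\theta)$. The indicator of $G$ and
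$v_o$ solve \eqref{eq:system}. By Markov's inequality, at most $\delta N$ indices in $G$ have $(v_o^\top z_i)^2>\theta$, so
$v_ov_o^\top$ passes the test. We now prove i).

\medskip\noindent\textbf{Part a:}
Let $\phi(x)$ be the vector of orthonormal Hermite polynomials of degree at most $k$ on $\R^r$. From
$\psi_j(s)^2\le C(1+s^2)^j$ for $j\le k$, we get $\|\phi(x)\|^2\le C(1+r+\|x\|^2)^k$. With high probability all
$\|f_i\|^2\le C(r+\log n)$, and then $\|\phi(f_i)\|^2\le Cn/\log^2n$. Applying \eqref{eq:chernoff} to the summands truncated
in this way shows that, with high probability,
\begin{equation}\label{eq:moment}
n^{-1}\textstyle\sum_i\phi(f_i)\phi(f_i)^\top\le(1+\delta)I .
\end{equation}
This event and those of the lemmas depend only on $X$. The rest of the proof is deterministic.

\medskip\noindent\textbf{Part b:}
The values of $\psi_j(0)^2$ for $j=0,2,4,6$ are $1,1/2,3/8,5/16$, so $\sum_{j\le k}\psi_j(0)^2=1/c_k$. The even polynomial
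$P(s)=c_k\sum_{j\le k}\psi_j(0)\psi_j(s)$ thus has $P(0)=1$ and mean square $c_k$ under $N(0,1)$. For a large absolute $C_4$,
the polynomial $P(s)^2+C_4s^2-1$ is nonnegative. It therefore equals $Q_1(s^2)+s^2Q_2(s^2)$, where $Q_1$ and $Q_2$ are sums
of squares of degrees at most $k$ and $k-2$. Substitute $s=u^\top f_i/\|u\|$ and multiply by $a_i\|u\|^{2k}$. With the
polynomial $P_i=\|u\|^kP(u^\top f_i/\|u\|)$, this gives
\[ a_i\|u\|^{2k}\preceq P_i^2+C_4\,a_i(u^\top f_i)^2\|u\|^{2k-2}. \]
Now $P_i=y(u)^\top\phi(f_i)$ for a vector of polynomials $y(u)$ with $\|y(u)\|^2=c_k\|u\|^{2k}$. So \eqref{eq:moment} implies
$n^{-1}\sum_iP_i^2\preceq(c_k+\delta)\|u\|^{2k}$. Put $\bar a=n^{-1}\sum_{i\in G'}a_i$. Summing over $G'$ and using
\eqref{eq:S1} and \eqref{eq:S2}, we obtain
\begin{equation}\label{eq:anti}
\bar a\,\|u\|^{2k}\preceq(c_k+\delta)\|u\|^{2k}+C_5\eta,\qquad C_5=18TC_4(2C_1)^{k-1}.
\end{equation}

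\medskip\noindent\textbf{Part c:}
The indicator of any $h$-subset of $G$, together with $v_o$, solves \eqref{eq:system}. Averaging over these subsets shows
that $(h/|G|)1_G$ lies in the convex set of possible values of $\pi=\pE a$. Since the chosen $\pi$ has minimal norm,
\[ \frac h{|G|}\sum_{i\in G}\pi_i\ \ge\ \|\pi\|^2\ \ge\ \frac{h^2}N . \]
As $0\le\pi_i\le1$, it follows that
\[ \pE\bar a\ge\frac1n\Bigl(\frac{|G|h}N-\delta N\Bigr)\ge\alpha,\qquad\text{where }\ \alpha=1-\epsilon-4\delta\ge c_k+3\delta . \]
If $t$ is a power of two, repeated use of the Cauchy--Schwarz inequality gives $\pE\bar a^t\ge\alpha^t$.

\medskip\noindent\textbf{Part d:}
Since $0\preceq\bar a\preceq1$, we may multiply \eqref{eq:anti} by powers of $\bar a$ and iterate. This gives
\[ \pE[\bar a^t\|u\|^{2k}]\le(c_k+\delta)^t(2C_1)^k+tC_5\eta . \]
Let $\omega=\delta\theta/(6C_2)$. Choose first $t$, and then $\eta\le\min(\eta_0,\omega)$, so that the right side is at most
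$\omega^k\alpha^t$. The polynomial $\omega+\omega^{1-k}s^k-s$ is nonnegative on $\R$, and hence a sum of squares. Taking
$s=\|u\|^2$ yields $\pE[\bar a^t\|u\|^2]\le2\omega\,\pE\bar a^t$.

Modulo $a_i^2=a_i$, the polynomial $\bar a^t$ is a combination of monomials $a_J$ with $|J|\le t$, whose coefficients are
nonnegative and sum to at most one. For large $n$, those with $\pE a_J<1/N$ contribute at most half of $\pE\bar a^t$. So one
of the others has $\pE[a_J\|u\|^2]\le4\omega\,\pE a_J$. Its candidate satisfies
$\tr(M\Sigma)\le4\omega+\lambda_{r+1}\tr M\le4\omega+\eta$. By \eqref{eq:basic},
$N^{-1}\sum_{i\in G}\tau_i\le C_2(4\omega+2\eta)\le\delta\theta$. At most $\delta N$ indices in $G$ then have
$\tau_i>\theta$, and the candidate passes. \qed

\subsection*{\small\emph{Proof of Theorem \ref{Thrm:small}}}
Let $H_i=f_if_i^\top-I_r$ and $L=n(n+r^2)\log^5n$. Let $\mathcal M$ be the $n^2\times n^2$ matrix whose entry in row
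$(i_1,i_3)$ and column $(i_2,i_4)$ is $\tr(H_{i_1}H_{i_2}H_{i_3}H_{i_4})$ if the four indices are distinct, and zero otherwise.

\begin{lemma}\label{lem:chaos}
If $r\le n/\log^3n$, then with high probability:
\begin{itemize}
\item[a)] $\|\sum_iH_i^2\|\le Cn(r+\log n)$;
\item[b)] $\|H_j\sum_{i\ne j}y_iH_i\|_F^2\le L\|y\|^2$ for all $j$ and all $y\in\R^n$;
\item[c)] $\|\mathcal M\|\le L$.
\end{itemize}
\end{lemma}
\begin{proof}
Put $\bar r=r+\log n$. With high probability, $\|f_i\|^2\le C\bar r$ and $(f_i^\top f_j)^2\le C\bar r\log n$ for all
$i\ne j$. Then $H_i^2\le C\bar rf_if_i^\top+I_r$, and a) follows from \eqref{eq:chevet}.

For b), condition on $f_j$ with $\|f_j\|^2\le C\bar r$, and regard the $H_jH_i$, $i\ne j$, as independent vectors in
$\R^{r^2}$. If $\|W\|_F=1$, then $E\{\tr(W^\top H_jH_i)\}^2\le2\|H_j\|^2\le C\bar r^2$. The bounds above also give
$\|H_jH_i\|_F^2\le C\bar r^3\log n$. By \eqref{eq:chernoff}, applied after truncation, the sum of the outer products of these
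vectors has norm at most $C(n\bar r^2+\bar r^3\log^2n)\le L$, except with probability $n^{-2}$. Their Gram matrix has the
same norm, and a union bound over $j$ proves b).

For c), we decouple and then iterate \eqref{eq:khin}, a method that goes back to \cite{HP}; see \cite{AMP,BLNvH} for its
combinatorial form. Assign each index at random to one of four classes. Let $\mathcal M'$ retain the entries with $i_l$ in
class $l$ for each $l$, so that $\mathcal M$ is $4^4$ times the average of $\mathcal M'$. Fix the classes. By Jensen's
inequality, $E\|\mathcal M'\|$ does not decrease when each $H_i$ is replaced by its difference from an independent copy. This
difference has the distribution of $f_if_i'^\top+f_i'f_i^\top$, with $f_i'$ an independent copy of $f_i$. Expanding gives
sixteen terms, each distributed as a submatrix of the matrix $\mathcal N$ with entries
\[ \mathcal N_{(i_1,i_3),(i_2,i_4)}=\sum_{j_1,\ldots,j_4=1}^r\ \prod_{l=1}^4\Gamma^{(l)}_{i_lj_l}\,\Delta^{(l)}_{i_{l+1}j_l},
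\qquad i_5=i_1 . \]
Here the $\Gamma^{(l)}$ and $\Delta^{(l)}$ are eight independent standard normal $n\times r$ matrices, one for each edge of
the cycle $i_1j_1i_2j_2i_3j_3i_4j_4$. Thus $E\|\mathcal M\|\le CE\|\mathcal N\|$.

Apply \eqref{eq:khin} to these eight matrices in turn. This bounds $E\|\mathcal N\|$ by $C\log^4n$ times the largest norm of
$2^8$ deterministic matrices, one for each way of assigning the edges to rows or to columns. In such a matrix the rows are
labeled by $i_1,i_3$ and the endpoints of the row edges, and the columns by $i_2,i_4$ and the endpoints of the column edges.
Apart from zero rows and columns, it is a tensor product with one factor for each vertex. The factor is an identity matrix if
the vertex appears on both sides, and a vector of ones otherwise. Its squared norm is therefore the product of the ranges,
$n$ or $r$, of the vertices that appear on one side only.

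Each of the four paths $i_lj_li_{l+1}$ joins a row label to a column label, and so contains a vertex that appears on both
sides. If at least two of the $i_l$ appear on both sides, the squared norm is at most $n^2r^4$. If exactly one does, then so
do two of the $j_l$, and it is at most $n^3r^2$. If none does, then all the $j_l$ do, and it is at most $n^4$. Hence
$E\|\mathcal M\|\le Cn(n+r^2)\log^4n$, and c) follows from Markov's inequality.
\end{proof}

We now verify $(*)$, with $t=0$ and the single candidate $M=\pE[vv^\top]$. Let $s_i=1-a_i$ for $i\le n$, so that
$\sum_is_i\preceq m_1$, where $m_1=N-h\le2\epsilon n+p^2$. Put
\[ A=\sum_is_iH_i,\qquad A_j=\sum_{i\ne j}s_iH_i,\qquad F=\sum_{i\ne j}s_is_jH_iH_j . \]
Expand $\|F\|_F^2=\tr F^2$ as a sum over $i_1\ne i_2$ and $i_3\ne i_4$. The possible coincidences are $i_2=i_3$, $i_1=i_4$,
$i_1=i_3$ and $i_2=i_4$, and only the first two or the last two can occur together. By inclusion and exclusion, and
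$s_i^2=s_i$,
\[ \|F\|_F^2=(s\otimes s)^\top\mathcal M(s\otimes s)+2\sum_js_j\bigl[\|H_jA_j\|_F^2+\tr\{(H_jA_j)^2\}\bigr]
-\frac12\sum_{i\ne j}s_is_j\|H_iH_j+H_jH_i\|_F^2 . \]
For a square matrix $W$ of polynomials, $\|W\|_F^2-\tr(W^2)=\frac12\|W-W^\top\|_F^2$ is a sum of squares. Parts b) and c) of
Lemma \ref{lem:chaos} thus give
\[ \|F\|_F^2\preceq5L\Bigl(\sum_is_i\Bigr)^2\preceq5Lm_1^2 . \]
Under the conditions of the theorem, $Lm_1^2/n^4=(m_1/n)^2(1+r^2/n)\log^5n=O(1/\log n)$. Since $A^2=F+\sum_is_iH_i^2$, the
Cauchy--Schwarz inequality, \eqref{eq:S1} and Lemma \ref{lem:chaos}a give
\[ \pE\|Au\|^2\le\bigl(\pE\|u\|^4\ \pE\|F\|_F^2\bigr)^{1/2}+\Bigl\|\sum_iH_i^2\Bigr\|\,\pE\|u\|^2=o(n^2). \]
A second application gives
\[ \pE\sum_is_i(u^\top f_i)^2=\pE\Bigl[u^\top Au+\|u\|^2\sum_is_i\Bigr]
\le\bigl(2C_1\,\pE\|Au\|^2\bigr)^{1/2}+2C_1m_1=o(n). \]
Adding \eqref{eq:S2}, we get $n^{-1}\sum_{i\in G'}\pE(u^\top f_i)^2\le18T\eta+o(1)$. Therefore
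\[ \frac1N\sum_{i\in G'}\tau_i\le\frac Tn\sum_{i\in G'}\pE(u^\top f_i+v^\top e_i)^2\le T\{36T\eta+10\eta+o(1)\}. \]
For a small absolute $\eta\le\eta_0$ and large $n$, this is at most $\delta\theta$. Since $|G'|\ge(1/2+5\delta)N$, the
candidate passes. \qed

\subsection*{\small\emph{Proof of Theorem \ref{Thrm:tyler}}}
Suppose a solution of \eqref{eq:tyler} satisfies \eqref{eq:sandwich}. Its multiple by $c$ solves \eqref{eq:tyler} with $c\nu$
in place of $\nu$, so we may take $c=1$. Let $y$ be the outlier. Then $\hS\ge\beta\epsilon\,yy^\top/(y^\top\hS^{-1}y)$, and
evaluating both sides at $\hS^{-1}y$ gives $\beta\le1/\epsilon$. Also,
$\nu\le\lambda_q(\hS)\le K(\lambda_q+\gamma)<\lambda_1/2$.

Let $g_{ij}$ be the standardized principal components of $\xi_i$, and put $b_j=\lambda_j/(\lambda_j+\gamma)$ and
$Q_i=\sum_{j\ge2}b_jg_{ij}^2$. The upper bound in \eqref{eq:sandwich} gives $\xi_i^\top\hS^{-1}\xi_i\ge Q_i/K$. Evaluate
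\eqref{eq:tyler} at the leading eigenvector of $\Sigma$, which is orthogonal to $y$, and use the lower bound in
\eqref{eq:sandwich}. After division by $\lambda_1$, this gives
\begin{equation}\label{eq:tylerbound}
\frac12<\frac K\epsilon\cdot\frac1n\sum_{i=1}^n\frac{g_{i1}^2}{Q_i}.
\end{equation}
Let $d=\df(\gamma)$, so that $d\ge16$. Since $b_j\le1$, we have $Ee^{-sQ_i}\le(1+2s)^{-(d-1)/2}$. Integration over $s$ yields
$EQ_i^{-1}\le1/(d-3)$ and $EQ_i^{-2}\le1/\{(d-3)(d-5)\}$. By Chebyshev's inequality, the average in \eqref{eq:tylerbound} is
at most $4/d$ with probability $1-O(1/n)$. This event does not involve $\beta$ or $\nu$. On it \eqref{eq:tylerbound} gives
$d<8K/\epsilon$, a contradiction. \qed

\subsection*{\small\emph{Proof of Theorem \ref{Thrm:lower}}}
In this proof $\lambda_j$ and $\df$ refer to $\Sigma_o$, and $n$ is large.

\medskip\noindent\textbf{Part a:} Suppose $d=\df(\gamma)\ge2Kn$. We prove i). Draw $y\sim N_q(0,\Sigma_o/n)$ and let
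$\Sigma=\Sigma_o+yy^\top$. Generate the data as $\Sigma_o^{1/2}g_i+\varepsilon_iy$, with independent standard normal $g_i$ and
$\varepsilon_i$, and reveal the $\varepsilon_i$ to the estimator. Let $y'$ be a second, conditionally independent draw from the
posterior. If the estimator succeeds with probability $\pi$, then by Jensen's inequality it succeeds for both $y$ and $y'$ with
probability at least $\pi^2$.

Given the $\varepsilon_i$, the pair $(y,y')$ is jointly normal, with marginal covariances $\Sigma_o/n$ and cross covariance
$\varrho\Sigma_o/n$. Here $\varrho=\sum\varepsilon_i^2/(n+\sum\varepsilon_i^2)$ tends to $1/2$ in probability. Let $w$ and $w'$
be the images of $y$ and $y'$ under $(\Sigma_o+\gamma I_q)^{-1/2}$. After multiplication by $n/d$, the variables $\|w\|^2$,
$\|w'\|^2$ and $w^\top w'$ have conditional means $1$, $1$ and $\varrho$, and conditional variances at most $2/d$. Hence
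\[ y^\top(\Sigma_o+y'y'^\top+\gamma I_q)^{-1}y\ \ge\ \|w\|^2-\frac{(w^\top w')^2}{\|w'\|^2}
=\Bigl\{\frac34+o_p(1)\Bigr\}\frac dn . \]
With probability tending to one this exceeds $K$, as does the same expression with $y$ and $y'$ exchanged. Then both
inequalities in \eqref{eq:pair} fail. So $\pi=o(1)$, and some value of $y$ gives i).

\medskip\noindent\textbf{Part b:} Suppose from now on that $\df(\gamma)<2Kn$. By \eqref{eq:df},
\[ 24K^2\gamma\le\gamma_R\le(1+4K)\lambda_R+4K\gamma , \]
so $\lambda_R\ge4K\gamma$. This implies $R\le q$ and, by \eqref{eq:df} again, $R<4Kn$. Hence $r^*=(n/\epsilon^2)^{1/k}$ and
\begin{equation}\label{eq:R}
\epsilon^2R^k\ge n^{1+k\zeta}.
\end{equation}
Let $s_0=n^{\zeta/4}/\sqrt R$. Then $s_0\le\epsilon$. For $k=2$ this follows from $\epsilon^2R\ge n^{2\zeta}/(4K)$, and for fixed
$\epsilon$ it follows from $R\ge n^\zeta$. In particular, $1/\epsilon\le\sqrt R$.

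Put $\sigma^2=1/(4K)$. Let $u$ be uniform on the unit sphere in the span of the $R$ leading eigenvectors of $\Sigma_o$, and let
\[ \Sigma_u=\Sigma_o^{1/2}\{I_q-(1-\sigma^2)uu^\top\}\Sigma_o^{1/2}\in\mathcal F(\Sigma_o). \]
Suppose $|u^\top u'|\le1/2$. At the vector $\Sigma_o^{-1/2}u'$, the quadratic form of $\Sigma_u$ is at least $3/4$, while that of
$K(\Sigma_{u'}+\gamma I_q)$ is at most $K(\sigma^2+\gamma/\lambda_R)\le1/2$. By symmetry, \eqref{eq:pair} fails. Since
$E(u^\top u')^2=1/R$, any fixed matrix is a $(K,\gamma)$-approximation of $\Sigma_u$ with probability at most $4/R$.

\medskip\noindent\textbf{Part c:} We construct a univariate law $A=(1-\epsilon)N(0,\sigma^2)+\epsilon A'$ whose moments agree
with those of $N(0,1)$ up to order $2k-1$. With $\alpha_j=E_A\psi_j$, it will satisfy
\begin{equation}\label{eq:chi}
\chi(s)\equiv\sum_{j\ge2k}\alpha_j^2|s|^j\le\frac{C\,s^{2k}\,e^{|s|/\epsilon}}{\epsilon^2(1-s^2)},\qquad|s|<1 .
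\end{equation}

For $k=2$, let $A'$ be the equal mixture of $N(\pm x_0,1)$, where $x_0^2=(1-\epsilon)(1-\sigma^2)/\epsilon$. Three moments then
agree. Also $|\alpha_j|\le|\psi_j(0)|+\epsilon x_0^j/\sqrt{j!}$, so $\alpha_j^2\le2+2\epsilon^{2-j}/j!$. This gives
\eqref{eq:chi} with an absolute constant.

For $k=4$ or $6$, the assumption on $\epsilon$ says that $(1-\epsilon)\sum_{j<k}\psi_j(0)^2=(1-\epsilon)/c_{k-2}<1$. Let
$g\sim N(0,1)$. By the Cauchy--Schwarz inequality, the functional $P\mapsto EP(g)-(1-\epsilon)P(0)$ is positive on the squares of
nonzero polynomials of degree less than $k$. Gauss quadrature therefore represents it, up to degree $2k-1$, by a positive measure
with $k$ atoms and total mass $\epsilon$. Adding mass $1-\epsilon$ at zero gives the law of a variable $W$ with the required
moments. Let $A$ be the law of $\sqrt{1-\sigma^2}\,W+\sigma g$, with $g$ independent of $W$. Then
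$\alpha_j=(1-\sigma^2)^{j/2}E\psi_j(W)$. These coefficients vanish for $0<j<2k$, and they are bounded by Cram\'er's inequality
$|\psi_j(s)|\le1.09\,e^{s^2/4}$. This gives \eqref{eq:chi}.

\medskip\noindent\textbf{Part d:} Work with $x=\Sigma_o^{-1/2}z$. Let $P_u$ be the law under which $u^\top x\sim A$ and the
component orthogonal to $u$ is independent and standard normal. In the original coordinates,
$P_u=(1-\epsilon)N_q(0,\Sigma_u)+\epsilon Q$ with $Q$ as in the theorem. The density $\ell_u$ of $P_u$ with respect to
$P_0=N_q(0,I_q)$ is square integrable, and
\[ E_{P_0}[(\ell_u-1)(\ell_{u'}-1)]=\sum_{j\ge2k}\alpha_j^2(u^\top u')^j\le\chi(u^\top u'). \]
By \eqref{eq:R}, \eqref{eq:chi} and $s_0\le\epsilon$, we have $\chi(s_0)\le Cn^{-1-\zeta}$. For fixed $u'$, the density of
$s=u^\top u'$ is at most $\sqrt R\,(1-s^2)^{(R-3)/2}$. Hence
\[ E[\chi(s);\,|s|>s_0]\le CR^{3/2}\sup_{s\ge s_0}\exp\{s\sqrt R-(R-5)s^2/2\}\le\exp(-n^{\zeta/2}/3). \]

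Fix a query $\varphi$, with means $\pi_u$ and $\pi_0$ under $P_u$ and $P_0$. Let $U$ be the set of $u$ for which
$\pi_u-\pi_0>\{\pi_0(1-\pi_0)/(2n)\}^{1/2}$. Suppose $U$ has probability at least $\exp(-n^{\zeta/2}/4)$. The variance of
$\varphi$ under $P_0$ is at most $\pi_0(1-\pi_0)$, so averaging over $U$ and applying the Cauchy--Schwarz inequality gives
\[ \frac1{2n}\le E[\chi(u^\top u')\mid u,u'\in U]\le Cn^{-1-\zeta}+\exp(-n^{\zeta/2}/12), \]
which is false. Deviations of the other sign are treated in the same way. Thus, outside a set of $u$ of probability
$2\exp(-n^{\zeta/2}/4)$, the difference $\Delta=|\pi_u-\pi_0|$ satisfies
\[ \Delta^2\le\frac{\pi_0(1-\pi_0)}{2n}\le\frac{\pi_u(1-\pi_u)+\Delta}{2n}\le\frac{\max\{\pi_u(1-\pi_u),\Delta\}}n . \]
This says that $\pi_0$ is a valid answer for $P_u$.

Answer each query by $\pi_0$ when this is valid, and by $\pi_u$ otherwise. Fix the internal randomness of the procedure, and
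consider the queries it makes when all the answers are $\pi_0$. There are at most $\exp(n^{\zeta/3})$ of them, so all these
answers are valid except for a set of $u$ of probability $o(1)$. Outside that set the output does not depend on $u$. By Part b,
the probability of success is at most $4/R+o(1)$. Averaging over the internal randomness, some value of $u$ gives ii). \qed

\begin{thebibliography}{99}\small
\bibitem{AMP} K. Ahn, D. Medarametla and A. Potechin (2016). Graph matrices: norm bounds and applications. arXiv:1604.03423.
\bibitem{BLNvH} A. S. Bandeira, K. Lucca, P. Nizi\'c-Nikolac and R. van Handel (2025). Matrix chaos inequalities and chaos of combinatorial type. \emph{Proc. STOC}.
\bibitem{BLLT} P. L. Bartlett, P. M. Long, G. Lugosi and A. Tsigler (2020). Benign overfitting in linear regression. \emph{Proc. Natl. Acad. Sci.} 117.
\bibitem{Boudt} K. Boudt, P. J. Rousseeuw, S. Vanduffel and T. Verdonck (2020). The minimum regularized covariance determinant estimator. \emph{Stat. Comput.} 30.
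\bibitem{CMW} T. Cai, Z. Ma and Y. Wu (2015). Optimal estimation and rank detection for sparse spiked covariance matrices. \emph{Probab. Theory Related Fields} 161.
\bibitem{CGR} M. Chen, C. Gao and Z. Ren (2018). Robust covariance and scatter matrix estimation under Huber's contamination model. \emph{Ann. Statist.} 46.
\bibitem{Davies} P. L. Davies (1987). Asymptotic behaviour of S-estimates of multivariate location parameters and dispersion matrices. \emph{Ann. Statist.} 15.
\bibitem{DHPT} I. Diakonikolas, S. B. Hopkins, A. Pensia and S. Tiegel (2024). SoS certificates for sparse singular values and their applications: robust statistics, subspace distortion, and more. arXiv:2412.21203.
\bibitem{DKKLMS} I. Diakonikolas, G. Kamath, D. M. Kane, J. Li, A. Moitra and A. Stewart (2016). Robust estimators in high dimensions without the computational intractability. \emph{Proc. FOCS}.
\bibitem{DKS} I. Diakonikolas, D. M. Kane and A. Stewart (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. \emph{Proc. FOCS}.
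\bibitem{DH} D. L. Donoho and P. J. Huber (1983). The notion of breakdown point. In \emph{A Festschrift for Erich L. Lehmann}. Wadsworth.
\bibitem{Feldman} V. Feldman, E. Grigorescu, L. Reyzin, S. Vempala and Y. Xiao (2017). Statistical algorithms and a lower bound for detecting planted cliques. \emph{J. ACM} 64.
\bibitem{HP} U. Haagerup and G. Pisier (1993). Bounded linear operators between $C^*$-algebras. \emph{Duke Math. J.} 71.
\bibitem{HL} S. B. Hopkins and J. Li (2018). Mixture models, robustness, and sum of squares proofs. \emph{Proc. STOC}.
\bibitem{IK} M. Ivkov and P. K. Kothari (2022). List-decodable covariance estimation. \emph{Proc. STOC}.
\bibitem{JV} H. Jia and A. Vijayaraghavan (2026). Low-degree method fails to predict robust subspace recovery. arXiv:2603.02594.
\bibitem{KKK} S. Karmalkar, A. Klivans and P. K. Kothari (2019). List-decodable linear regression. \emph{Proc. NeurIPS}.
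\bibitem{KL} V. Koltchinskii and K. Lounici (2017). Concentration inequalities and moment bounds for sample covariance operators. \emph{Bernoulli} 23.
\bibitem{KSS} P. K. Kothari, J. Steinhardt and D. Steurer (2018). Robust moment estimation and improved clustering via sum of squares. \emph{Proc. STOC}.
\bibitem{Lasserre} J. B. Lasserre (2001). Global optimization with polynomials and the problem of moments. \emph{SIAM J. Optim.} 11.
\bibitem{Locantore} N. Locantore, J. S. Marron, D. G. Simpson, N. Tripoli, J. T. Zhang and K. L. Cohen (1999). Robust principal component analysis for functional data. \emph{Test} 8.
\bibitem{Maronna} R. A. Maronna (1976). Robust M-estimators of multivariate location and scatter. \emph{Ann. Statist.} 4.
\bibitem{Mendelson} S. Mendelson (2015). Learning without concentration. \emph{J. ACM} 62.
\bibitem{MZ} A. Minasyan and N. Zhivotovskiy (2023). Statistically optimal robust mean and covariance estimation for anisotropic Gaussians. arXiv:2301.09024.
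\bibitem{Novikov} G. Novikov (2025). Nearly optimal robust covariance and scatter matrix estimation beyond Gaussians. arXiv:2502.06564.
\bibitem{OT} E. Ollila and D. E. Tyler (2014). Regularized M-estimators of scatter matrix. \emph{IEEE Trans. Signal Process.} 62.
\bibitem{RY} P. Raghavendra and M. Yau (2020). List decodable learning via sum of squares. \emph{Proc. SODA}.
\bibitem{Rousseeuw} P. J. Rousseeuw (1985). Multivariate estimation with high breakdown point. In \emph{Mathematical Statistics and Applications, Vol. B}. Reidel.
\bibitem{Tropp} J. A. Tropp (2015). An introduction to matrix concentration inequalities. \emph{Found. Trends Mach. Learn.} 8.
\bibitem{Tyler10} D. E. Tyler (2010). A note on multivariate location and scatter statistics for sparse data sets. \emph{Statist. Probab. Lett.} 80.
\bibitem{TYN} D. E. Tyler, M. Yi and K. Nordhausen (2023). Robust and resistant regularized covariance matrices. arXiv:2307.15774.
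\bibitem{XCM} H. Xu, C. Caramanis and S. Mannor (2013). Outlier-robust PCA: the high-dimensional case. \emph{IEEE Trans. Inform. Theory} 59.
\end{thebibliography}

\end{document}
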